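# LINEAR CONVERGENCE OF CFR IN ZERO-SUM GAMES BY PER-PLAYER DYNAMIC DISCOUNTING WITH FACTORS ABOVE ONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Discounting is the standard way to speed up counterfactual regret minimization (CFR), and choosing the discounts at runtime helps further in practice. However, the guarantees of Discounted CFR and its dynamic version are no better than the $O(1/\sqrt T)$ rate of vanilla CFR. We prove that dynamic discounting can give *linear* convergence, provided that each player has its own discount factors and that these may exceed one. Our scheme couples two CFR runs and observes only the exploitability and one further bit per iteration. In every finite two-player zero-sum game with perfect recall, its last iterate converges to a Nash equilibrium at a game-dependent linear rate, under simultaneous or alternating updates. It needs no predictions, regularization, per-information-set step sizes, or uniqueness of equilibrium. Conversely, under simultaneous updates there is a $2\times2$ game in which every scheme with factors at most one converges at best polynomially.

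## 1 INTRODUCTION

Large two-player zero-sum imperfect-information games (IIGs) are usually solved by counterfactual regret minimization (CFR) (Zinkevich et al., 2007). Much of the practical progress on CFR has come from changing how its iterations are weighted. CFR+ (Tammelin, 2014) and Discounted CFR (DCFR) (Brown & Sandholm, 2019) use hand-designed weights. Dynamic Discounted CFR (DDCFR) (Xu et al., 2024) treats the weighting as a control problem: an agent watches the exploitability and outputs a few scalars that discount the whole regret table.

DDCFR raises a basic question: *how much can such an agent achieve?* Its means look weak, since it cannot change the direction of an update or treat two information sets differently. Indeed, the bound stated for DDCFR is the usual $O(1/\sqrt T)$. Faster rates for regret matching have been obtained by changing the update itself, most often by adding predictions (Farina et al., 2023; Zhang et al., 2025). The linear rates of Cai et al. (2025) and Li & Huang (2026) require such changes and concern matrix games.

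We show that discount factors alone suffice for linear convergence in all two-player zero-sum games with perfect recall, once the agent's action space is enlarged in two ways. The two players must be discounted separately, and a factor must be allowed to exceed one. The core rule is simple. One player halves its positive regrets on every iteration, and the other multiplies them by *the ratio of the last two exploitabilities*. The first player then tracks a best response, while the second takes steps proportional to its error. Rarely reached information sets are an obstacle to this argument, and we handle them through the discount on negative regrets.

Our contributions are threefold: (i) We give a game-agnostic discounting scheme, Ratio-Discounted CFR (RDCFR), and prove that its last iterate converges at a game-dependent linear rate in every such game. To our knowledge, no superpolynomial rate was known for CFR modified only through its discount factors, even in matrix games. (ii) We prove an explicit bound without burn-in for the core rule in matrix games and in games with a unique equilibrium. (iii) We prove that under simultaneous updates no scheme with factors at most one, learned or otherwise, converges superpolynomially in every game. Appendix E discusses related work.

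## 2 PRELIMINARY

### 2.1 NOTATIONS

Let $G$ be a finite two-player zero-sum extensive-form game with perfect recall and utilities in $[-1,1]$. Each **information set** $I$ has actions $\mathcal A(I)$. Let $N=\sum_I|\mathcal A(I)|$, summed over both players, and $m=\max_I|\mathcal A(I)|$. Let $D\ge1$ be the largest number of decisions that one player makes on a path. We write $\mathrm{poly}(N)$ for a fixed polynomial, $\|\cdot\|$ for the Euclidean norm, and $[v]^\pm=\max(\pm v,0)$.

A **strategy profile** $\sigma$ assigns a distribution $\sigma_I$ to each $I$. Its **realization plan** $x\in[0,1]^N$ has blocks $x_I=\pi^\sigma(I)\sigma_I$, where $\pi^\sigma(I)$ is the product of the probabilities of the *owner's* actions leading to $I$. Realization plans form a polytope $X$ (von Stengel, 1996).

### 2.2 EXPLOITABILITY AND NASH EQUILIBRIUM

Let $e_i(\sigma_i)$ be player $i$'s game value minus the worst-case utility of $\sigma_i$. The **exploitability** of a profile is $e(\sigma)=(e_1(\sigma_1)+e_2(\sigma_2))/2\in[0,1]$. As a function of $x$, it is a maximum of finitely many affine functions. Its zero set $X^*$ consists of the **Nash equilibria**.

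For a set $S$ of coordinates, let $x(S)=\sum_{s\in S}x(s)$ and $X^*_S=\{x\in X^*:x(S)=0\}$. By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the violation of its defining inequalities. Hence $G$ has a **condition number** $H\ge1$ such that

$$\operatorname{dist}(x,X^*_S)\le H\,\big(e(x)+x(S)\big)\quad\text{for all }x\in X\text{ and all }S\text{ with }X^*_S\neq\emptyset.\tag{1}$$

### 2.3 CFR AND ITS DISCOUNTING VARIANTS

CFR stores **cumulative regrets** $R^t$. On iteration $t$ it plays $\sigma^t_I\propto[R^t_I]^+$, or uniformly if this vector is zero. It then computes the **instantaneous regrets** $r^t(I,a)=v(I,a)-v(I)$ from the counterfactual values (Appendix A). A **discounting scheme** picks two scalars $d^+_t,d^-_t\ge0$ for each player and sets

$$R^{t+1}=d_t^+[R^t]^+-d_t^-[R^t]^-+r^t.\tag{2}$$

The **average strategy** $\bar\sigma^t$ is obtained by normalizing $C^t=c_tC^{t-1}+x^t$, where $C^0=0$.

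Vanilla CFR has $d^\pm_t=1$, and CFR+ has $(d^+_t,d^-_t)=(1,0)$. In DCFR and DDCFR, the factors $d^+_t,d^-_t,c_t$ lie in $[0,1]$ and are shared by the players.

## 3 A LINEARLY CONVERGENT DISCOUNTING SCHEME

### 3.1 THE RDCFR FRAMEWORK

**The paired game.** Our scheme treats the players asymmetrically, so we run CFR twice with their roles exchanged. Equivalently, we run CFR on a game between a *leader* and a *follower*, in which a public fair coin decides who takes which seat of $G$. A leader strategy $\sigma$ and a follower strategy $y$ are both profiles of $G$. The leader's utility satisfies

$$U(\sigma,y)=\tfrac12u_1(\sigma_1,y_2)+\tfrac12u_2(y_1,\sigma_2),\qquad \min_yU(\sigma,y)=-e(\sigma).\tag{3}$$

The leader's regrets are computed at $(\sigma^t,y^t)$. The follower's are computed at $(\sigma^t,y^t)$ under simultaneous updates and at $(\sigma^{t+1},y^t)$ under alternating updates.

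The output is the leader's current strategy $\sigma^t$, and we write $e_t=e(\sigma^t)$. If $e_t=0$, we stop and keep $\sigma^t$ forever.

**The basic rule.** The follower starts from zero regrets and always uses $(d^+,d^-)=(\frac12,0)$. The leader starts with all regrets equal to one; Remark 1 covers a zero start. It chooses a weight $w_t>0$ and uses $d_t^+=w_{t-1}/w_t$, with $w_0=1$. The basic rule is

$$w_t=\kappa e_t,\quad d^-_t=0,\qquad\text{where }\ \kappa=\frac{\mu}{32N^2},\quad \mu=\frac1{4D\sqrt m}.$$

Thus $d^+_t=e_{t-1}/e_t$ for $t\ge2$. From now on $R^t$ and $r^t$ refer to the leader unless stated otherwise, and $Q^t=w_{t-1}[R^t]^+$.

**The pruning phases.** If the probability of reaching an information set tends to zero, the strategy there may still need a large correction when the steps have already become small. RDCFR therefore interleaves the basic rule with pruning phases. In these phases, an action that is about to vanish is removed by one larger step, and a large $d^-_t$ keeps its regret negative. Each phase has a weight budget, so a wrong removal is eventually undone.

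---

**Algorithm 1: RDCFR's choice of the leader's factors.**

For $k=1,2,\dots$:

1. *Free phase.* Perform $2^k$ iterations of the basic rule.
2. *Pruning phase.* Repeat the following.
   - Let $L_t=\{s:R^t(s)<0\}$ be the set of *locked* coordinates.
   - If $Q^t(s)+2^{-k}r^t(s)<0$ for some $s\notin L_t$, propose $w_t=\kappa e_t+2^{-k}$. Otherwise propose $w_t=\kappa e_t$.
   - If this would bring the total weight of the phase above $1/k^2$, end the phase without performing the iteration.
   - Otherwise perform it, with $d^-_t$ large enough to keep $R^{t+1}$ negative on $L_t$.

---

Any $d^-_t\ge3/\min_{s\in L_t}|R^t(s)|$ works and produces the same strategies, so the agent can simply request $d_t^-=\infty$. It therefore needs only the size parameters of the tree, $e_t$, and the one-bit outcome of the test.

### 3.2 THEORETICAL ANALYSIS

**Theorem 1.** *Run RDCFR, with simultaneous or alternating updates, on any finite two-player zero-sum game with perfect recall and utilities in $[-1,1]$. Then $\sigma^t$ converges to a Nash equilibrium $\sigma^\infty$, and for all $t$,*

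$$e(\sigma^t)+\|\sigma^t-\sigma^\infty\|_1\le C\exp\Big(-\frac{\nu\,t}{\mathrm{poly}(N)\,H^2}\Big).$$

*Here $\nu$ is the smallest positive entry of the realization plan of $\sigma^\infty$, and $C$ depends on the game. Moreover, $\sum_te(\sigma^t)^2\le\mathrm{poly}(N)$.*

The proof is in Appendix B. By convexity, the last claim shows that the uniform average of the realization plans has exploitability at most $\mathrm{poly}(N)/\sqrt T$, however badly the game is conditioned.

The constant $C$ includes a burn-in period for which our proof gives no useful bound. For a broad class of games, neither pruning nor burn-in is needed.

**Theorem 2.** *In the same setting, use the basic rule on every iteration. Then $\sum_te(\sigma^t)<\infty$, and $\sigma^t$ converges to a Nash equilibrium. Suppose also that for some $\nu>0$, we have $\pi^{\sigma^*}(I)\in\{0\}\cup[\nu,1]$ for all equilibria $\sigma^*$ and all $I$. Then for all $t\ge1$,*

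$$e(\sigma^t)^2\le\frac{12N}{\kappa}\Big(1-\frac{\kappa\nu}{12N\sqrt m\,H^2}\Big)^{t-1}.$$

The proof is in Appendix C. The extra hypothesis holds with $\nu=1$ in every matrix game. It also holds whenever the equilibrium realization plan is unique.

### 3.3 THE LIMITS OF CONVENTIONAL DISCOUNTING

When the basic rule is used throughout, $|e_{t+1}-e_t|\le4N\kappa e_t$ by Lemma 2. Hence $d^+_t\le1+\frac1{31N}$ for $t\ge2$. Under simultaneous updates, this small excess over one cannot be removed.

**Theorem 3.** *Consider the $2\times2$ game $u_1=(p-\frac13)(q-\frac13)$, where $p$ and $q$ are the players' probabilities of their first actions. Run Equation 2 with simultaneous updates, from any regrets that induce the uniform profile, with arbitrary nonnegative factors.*

*(a) If the players always use the same $d^+_t$, the current profile does not converge to the equilibrium.*

*(b) If both players have $d^+_t\le1$ for all large $t$, then $\sum_te_1(\sigma_1^t)^2=\infty$. If in addition $c_t\in[0,1]$ for all $t$, then $\sum_tt^2e_1(\bar\sigma_1^t)^2=\infty$.*

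The proof is in Appendix D. For every $\epsilon>0$, part (b) excludes the rate $O(t^{-1/2-\epsilon})$ for the current strategy and $O(t^{-3/2-\epsilon})$ for the average. It holds even if the factors are chosen with full knowledge of the game. Since it concerns a single player, pairing two runs does not evade it.

### 3.4 COMPUTATION COST ANALYSIS

An iteration of RDCFR costs two CFR iterations and one exploitability evaluation. DDCFR also evaluates exploitability, though of the average strategy. RDCFR stores two regret tables and no average strategy. Our analysis assumes exact arithmetic, and the value of $\kappa$ is conservative. We have run no experiments and make no claim about practical speed.

## 4 CONCLUSION

Scalar discount factors, chosen from exploitability feedback and a one-bit test, make paired CFR converge linearly in every two-player zero-sum game with perfect recall. The scheme uses separate factors for the players and lets them exceed one, which suggests enlarging the action spaces of learned schemes in the same way. Two questions remain open: whether the burn-in in Theorem 1 can be made polynomial, and whether some game imposes the barrier of Theorem 3 under alternating updates.

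## REFERENCES

I. Anagnostides, E. Tewolde, B. H. Zhang, I. Panageas, V. Conitzer, and T. Sandholm. Convergence of regret matching in potential games and constrained optimization. *arXiv:2510.17067*, 2025.

H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Mathematical Programming*, 2009.

J. P. Bailey and G. Piliouras. Multiplicative weights update in zero-sum games. In *EC*, 2018.

N. Brown and T. Sandholm. Solving imperfect-information games via discounted regret minimization. In *AAAI*, 2019.

N. Burch, M. Moravčík, and M. Schmid. Revisiting CFR+ and alternating updates. *JAIR*, 2019.

Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, and W. Zheng. Last-iterate convergence properties of regret-matching algorithms in games. In *ICLR*, 2025.

G. Farina, C. Kroer, and T. Sandholm. Faster game solving via predictive Blackwell approachability. In *AAAI*, 2021.

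G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, and H. Luo. Regret matching+: (In)stability and fast convergence in games. In *NeurIPS*, 2023.

A. Gilpin, J. Peña, and T. Sandholm. First-order algorithm with $O(\ln(1/\epsilon))$ convergence for $\epsilon$-equilibrium in two-person zero-sum games. *Mathematical Programming*, 2012.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 1952.

M. Johanson, N. Bard, N. Burch, and M. Bowling. Finding optimal abstract strategies in extensive-form games. In *AAAI*, 2012.

C.-W. Lee, C. Kroer, and H. Luo. Last-iterate convergence in extensive-form games. In *NeurIPS*, 2021.

B. Li and L. Huang. Linear last-iterate convergence of single-call scale-invariant regret matching. *arXiv:2611.36410*, 2026.

W. Liu, H. Jiang, B. Li, and H. Li. Equivalence analysis between counterfactual regret minimization and online mirror descent. In *ICML*, 2022.

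E. Lockhart et al. Computing approximate equilibria in sequential adversarial games by exploitability descent. In *IJCAI*, 2019.

A. D. Nguyen, I. Anagnostides, B. H. Zhang, and T. Sandholm. On the convergence of alternating regret matching algorithms. *arXiv:2611.02521*, 2026.

*Optimistic multiplicative weights in zero-sum games: Linear convergence and sharp optimism thresholds.* arXiv:2612.48891.

B. T. Polyak. Minimization of unsmooth functionals. *USSR Computational Mathematics and Mathematical Physics*, 1969.

Z. Song, J. D. Lee, and Z. Yang. Can we find Nash equilibria at a linear rate in Markov games? *arXiv:2303.03095*, 2023.

O. Tammelin. Solving large imperfect information games using CFR+. *arXiv:1407.5042*, 2014.

B. von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior*, 1996.

C.-Y. Wei, C.-W. Lee, M. Zhang, and H. Luo. Linear last-iterate convergence in constrained saddle-point optimization. In *ICLR*, 2021.

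H. Xu, K. Li, H. Fu, Q. Fu, J. Xing, and J. Cheng. Dynamic discounted counterfactual regret minimization. In *ICLR*, 2024.

B. H. Zhang, I. Anagnostides, and T. Sandholm. Scale-invariant regret matching and online learning with optimal convergence. *arXiv:2510.04407*, 2025.

H. Zhang, A. Lerer, and N. Brown. Equilibrium finding in normal-form games via greedy regret minimization. In *AAAI*, 2022.

N. Zhang, S. McAleer, and T. Sandholm. Faster game solving via hyperparameter schedules. *arXiv:2404.09097*, 2024.

M. Zinkevich, M. Johanson, M. Bowling, and C. Piccione. Regret minimization in games with incomplete information. In *NeurIPS*, 2007.

## A COUNTERFACTUAL VALUES

Fix a player of the paired game. The **counterfactual value** $v(I)$ is the expectation of that player's utility times the indicator of visiting $I$, when the player takes the actions leading to $I$ and then follows its strategy. The value $v(I,a)$ is defined likewise, with $a$ played at $I$. By perfect recall,

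$$v(I)=\sum_a\sigma_I(a)v(I,a),\qquad v(I,a)=g(I,a)+\sum_{J\text{ child of }(I,a)}v(J).\tag{4}$$

The children of $(I,a)$ are the information sets at which the player may act next. The term $g(I,a)$ collects the terminal histories with no further decision by the player, and it does not depend on the player's own strategy. We use three standard facts.

**(F1)** We have $|v|\le1$, $|r(I,a)|\le2$, and $\langle\sigma_I,r_I\rangle=0$.

**(F2)** Let $r$ be the leader's regret at $(\sigma,y)$, and let $\sigma'$ have plan $x'$. Then $\langle x',r\rangle=U(\sigma',y)-U(\sigma,y)$. This follows by substituting Equation 4, since the values of all non-root information sets cancel.

**(F3)** The utility $U$ and the follower's counterfactual values are $1$-Lipschitz in $\sigma$ for $\|\cdot\|_1$. Indeed, each is the expectation of a quantity in $[-1,1]$, and we can change $\sigma$ one information set at a time. The same holds for their maxima and minima over $y$, and hence for $e$.

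## B PROOF OF THEOREM 1

Set $L_t=\emptyset$ in free phases. By Equation 2,

$$Q^{t+1}(s)=[Q^t(s)+w_tr^t(s)]^+\quad(s\notin L_t),\qquad Q^{t+1}(s)=Q^t(s)=0\quad(s\in L_t).\tag{5}$$

Let $x^t$ be the plan of $\sigma^t$, and let $P^t$ be the positive part of the follower's regrets. Given $\sigma$ and $P$, let $B(J)\in[0,2]$ be the largest increase in $v(J)$ that the follower can obtain by changing its strategy. Define

$$W(\sigma,P)=\sum_J\Big(B(J)+\frac{\|P_J\|}{2\sqrt m}\Big),\qquad V(x^*,Q)=\sum_I\big(\|x^*_I\|\,\|Q_I\|-\langle x^*_I,Q_I\rangle\big).$$

Note that $0\le V(x^*,Q)\le\sum_I\|Q_I\|$ for $x^*\in X$. With $\lambda=\kappa/\mu=1/(32N^2)$, put

$$W_t=W(\sigma^t,P^t),\qquad z_t=\sqrt{e_t^2+W_t^2},\qquad\Psi_t(x^*)=V(x^*,Q^t)+\lambda W_t^2.$$

An iteration is *regular* if $w_t=\kappa e_t$. A *stretch* is a sequence of consecutive regular iterations with the same locked set $L$. For a stretch with $X^*_L\ne\emptyset$, let $\Phi_t=\min_{x^*\in X^*_L}\Psi_t(x^*)$.

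Let $M=19N^2/\mu$ and $\eta=2^{-N-2}$. The constants $C,c>0$ may change from line to line. They depend on the game, but not on $t$ or $k$. Lemmas 1–5 are stated and proved after the main argument.

*Proof.* The bound on $\sum_te_t^2$ is part of Lemma 3. If the algorithm stops, the other claims are immediate, so assume that it does not.

**Step 1: some pruning phase never ends.** Suppose that every pruning phase ends, and consider phase $k$ for large $k$. Call an iteration of this phase *special* if it enlarges the locked set or is the final, rejected proposal.

A performed iteration on which the test fires locks a new coordinate. Hence all non-special iterations are regular. The phase therefore splits into at most $N+1$ blocks, each consisting of a possibly empty stretch followed by one special iteration.

Let $s_j$ be the first iteration of block $j=0,1,\dots$, and let $\zeta_j=z_{s_j}+2^{-k}$. The preceding free phase is a stretch of length $2^k$ with $L=\emptyset$, so Lemma 5 gives $\zeta_0\le C2^{-k/2}$.

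Suppose that $\zeta_j\le\epsilon_1$, the threshold of Lemma 4. Since $x^{s_j}$ vanishes on $L_{s_j}$, Lemma 4(b) shows that $X^*_{L_{s_j}}\ne\emptyset$. By Lemma 5, the values $z_t$ sum to at most $C\zeta_j^\eta$ over the stretch of block $j$.

Lemma 2(b) gives $z_{t+1}\le C(z_t+w_t)$ on every performed iteration. Hence the special iteration of the block also has $z_t\le C\zeta_j^\eta$, and its proposed weight is at most $\kappa z_t+2^{-k}\le C\zeta_j^\eta$. Consequently, the proposed weights of block $j$ total at most $C\zeta_j^\eta$. If there is a next block, then $\zeta_{j+1}\le C\zeta_j^\eta$.

For large $k$, induction gives $\zeta_j\le C2^{-k\eta^j/2}\le\epsilon_1$ for every block. The proposed weights of the whole phase then total at most

$$C\,2^{-k\eta^{N+1}/2}<1/k^2.$$

This contradicts the rule for ending the phase.

**Step 2: the support stabilizes.** Let phase $k$ be the one that never ends, and put $\theta=2^{-k}$. Its weights are summable, so $e_t\to0$. By Lemma 2(a), $Q^t$ converges to some $Q^\infty$ with nonzero blocks. Hence $\sigma^t$ converges to an equilibrium $\sigma^\infty$, whose plan we call $x^\infty$.

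Eventually the locked set equals a fixed $L$, the test never fires again, and $w_t\le\theta/2$. From then on, $r^t(s)\ge-Q^t(s)/\theta$ for all $s\notin L$, so

$$Q^{t+1}(s)\ge(1-w_t/\theta)\,Q^t(s).$$

The product of the factors $1-w_t/\theta$ is positive, because the weights are summable. Thus a coordinate that is positive at any such time is positive in the limit. Conversely, a coordinate that is positive in the limit is positive for all large $t$.

It follows that for all large $t$, the plans $x^t$ and $x^\infty$ have the same zero set $S\supseteq L$, and all positive entries of $x^t$ are at least $\nu/2$.

**Step 3: contraction.** The set $X^*_S$ contains $x^\infty$. For large $t$, Equation 1 therefore gives $x^*\in X^*_S\subseteq X^*_L$ with $\|x^*-x^t\|\le He_t$. If $x^*_I\ne0$, some coordinate of $I$ lies outside $S$, so $\|x^t_I\|\ge\nu/2$.

Lemmas 3 and 4(a) now give $V(x^*,Q^t)\le2MH^2e_t^2/\nu$, and hence $\Phi_t\le2MH^2z_t^2/\nu$. By Lemma 2(c),

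$$0\le\Phi_{t+1}\le\Phi_t-\frac\kappa4z_t^2\le\Big(1-\frac{\kappa\nu}{8MH^2}\Big)\Phi_t.$$

Thus $e_t^2\le4\Phi_t/\kappa$ decays geometrically. By Lemma 2(a), so does $\|\sigma^t-\sigma^\infty\|_1\le4N\kappa\sum_{n\ge t}e_n$. Since $D,m\le N$, we have $M/\kappa\le\mathrm{poly}(N)$. Enlarging $C$ covers the finitely many earlier iterations. □

The first lemma shows that constant discounting drives CFR to a best response at a rate independent of the payoffs.

**Lemma 1.** *Let $P\ge0$ induce the follower strategy $y$, and let $r$ be the follower's regret at $(\sigma,y)$. Then:*

*(a) $U(\sigma,y)+e(\sigma)\le W(\sigma,P)$.*

*(b) $|W(\sigma,P)-W(\sigma',P)|\le2N\|\sigma-\sigma'\|_1$ for every $\sigma'$.*

*(c) $W(\sigma,P')\le(1-\mu)W(\sigma,P)$, where $P'=[P/2+r]^+$.*

*Proof.* By Equation 3, the left side of (a) is the follower's gain from best responding. This equals the sum of $B(J)$ over the follower's root information sets. Part (b) follows from (F3).

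For (c), let $P'$ induce $y'$. Fix $J$ and write

$$p=\|P_J\|,\qquad h=P'_J-P_J/2=\max(r_J,-P_J/2),\qquad\delta=\|h\|,\qquad b_J=\max_ar(J,a).$$

Then $0\le b_J\le\delta$. In each coordinate, either $h(a)=r(J,a)$ or $r(J,a)<h(a)\le0$. Together with $\langle P_J,r_J\rangle=0$, this gives $\langle P'_J,r_J\rangle=\langle h,r_J\rangle\ge\delta^2$. We also have $\|P'_J\|\le p/2+\delta$.

If $P'_J\ne0$, then $\langle y'_J,r_J\rangle\ge\delta^2/(\sqrt m\,(p/2+\delta))$. Since $\delta^2/u\ge\delta-u/4$ for $u>0$,

$$\langle y'_J,r_J\rangle\ge\max\Big(0,\ \frac{3\delta/4-p/8}{\sqrt m}\Big).\tag{6}$$

If $P'_J=0$, then $\delta=0$. In that case $P_J=0$ and $y'_J=y_J$, so Equation 6 still holds.

Let $v'$ denote the values under $y'$. By Equations 4 and 6, induction from the leaves gives $v'(J,a)\ge v(J,a)$ and $v'(J)\ge v(J)+\langle y'_J,r_J\rangle$. The best-response values do not change. Hence the term of $J$ in $W$ decreases by at least

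$$\frac{3\delta/4-p/8}{\sqrt m}+\frac{p/2-\delta}{2\sqrt m}=\frac{\delta+p/2}{4\sqrt m}\ge\frac{b_J+\|P_J\|/2}{4\sqrt m}.$$

Equation 4 also gives $B(J)\le b_J+\sum_KB(K)$, where $K$ ranges over the children of all actions at $J$. Unrolling this inequality and summing over $J$ counts each $b_K$ at most $D$ times. Therefore $W\le D\sum_J(b_J+\|P_J\|/2)$, and the total decrease is at least $W/(4D\sqrt m)=\mu W$. □

**Lemma 2.** *Every performed iteration satisfies the following.*

*(a) $\|Q_I^{t+1}\|\ge\|Q^t_I\|\ge1$ for all $I$, and $\sum_I\|Q_I\|$ grows by at most $2Nw_t^2$. Also, $\|Q^{t+1}-Q^t\|_1\le2Nw_t$ and $\|\sigma^{t+1}-\sigma^t\|_1\le4Nw_t$.*

*(b) $|e_{t+1}-e_t|\le4Nw_t$ and $W_{t+1}\le(1-\mu)W_t+8N^2w_t$.*

*(c) If the iteration is regular and $x^*\in X^*_{L_t}$, then $\Psi_{t+1}(x^*)\le\Psi_t(x^*)-\frac38\kappa z_t^2$.*

*Proof.* (a) Equation 5 and (F1) give $\langle Q^{t+1}_I,Q^t_I\rangle\ge\|Q^t_I\|^2$, so the norms never decrease. They also give

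$$\|Q_I^{t+1}\|^2\le\|Q^t_I+w_tr^t_I\|^2\le\|Q^t_I\|^2+4|\mathcal A(I)|w_t^2.$$

Since $\|Q^t_I\|\ge1$, this norm grows by at most $2|\mathcal A(I)|w_t^2$. Each coordinate of $Q$ moves by at most $2w_t$. Finally, $\|\sigma^{t+1}_I-\sigma^t_I\|_1\le2\|Q_I^{t+1}-Q_I^t\|_1/\|Q^t_I\|_1$, and the denominator is at least one.

(b) The first bound follows from (a) and (F3). For the second, apply Lemma 1(c) and then Lemma 1(b) under simultaneous updates. Under alternating updates, apply them in the opposite order.

(c) By (b) and convexity of the square, every iteration satisfies

$$\lambda W_{t+1}^2\le\lambda W_t^2-\kappa W_t^2+2N^2w_t^2/\mu.\tag{7}$$

On a regular iteration, the last term equals $\kappa e_t^2/16$.

Since $x^*$ vanishes on $L_t$, we have $\langle x^*,Q^{t+1}\rangle\ge\langle x^*,Q^t\rangle+w_t\langle x^*,r^t\rangle$. By Equation 3, an equilibrium earns at least $0$ against $y^t$. Thus (F2) and Lemma 1(a) give $\langle x^*,r^t\rangle\ge e_t-W_t$. Using (a), $\|x_I^*\|\le1$, and $2N\kappa\le1/16$, we get

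$$V(x^*,Q^{t+1})-V(x^*,Q^t)\le-\kappa e_t(e_t-W_t)+2N\kappa^2e_t^2\le-\tfrac7{16}\kappa e_t^2+\tfrac12\kappa W_t^2.$$

Adding Equation 7 proves (c). □

**Lemma 3.** *Fix $x^*\in X^*$ and let $\Theta_t=\Psi_t(x^*)+\sum_I\|Q^t_I\|$. Under RDCFR, $\Theta_t\le M$ for all $t$, and $\sum_te_t^2\le(4M+2)/\kappa$. Under the basic rule alone, $\Theta_t\le3N$.*

*Proof.* Initially $V\le\sum_I\|Q^1_I\|\le N$ and $W_1\le2N$, so $\Theta_1\le3N$. On an iteration of the basic rule, Lemma 2(a) and (c) give $\Theta_{t+1}\le\Theta_t-\kappa z_t^2/4$.

On an iteration of a pruning phase, $V+\sum_I\|Q_I\|$ grows by at most $3\|Q^{t+1}-Q^t\|_1\le6Nw_t$. Since $w_t\le1$, Equation 7 then gives $\Theta_{t+1}\le\Theta_t+8N^2w_t/\mu$.

The weights of all pruning phases total at most $\sum_kk^{-2}<2$. Hence $\Theta_t\le3N+16N^2/\mu\le M$, and the free phases contribute at most $4M/\kappa$ to $\sum_te_t^2$. The pruning phases contribute at most $2/\kappa$, because $e_t^2\le e_t\le w_t/\kappa$. □

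The next lemma deals with rarely reached information sets. The essential point is that the exponent in (b) is strictly greater than one.

**Lemma 4.** *Let $Q\ge0$ satisfy $0<\|Q_I\|\le\bar\rho$ for all $I$, and let $x$ be the plan that it induces.*

*(a) For every $x^*\in X$,*

$$V(x^*,Q)\le\bar\rho\sum_{I:\,x^*_I\ne0}\frac{\|x^*_I-x_I\|^2}{\max(\|x^*_I\|,\|x_I\|)}.$$

*(b) There is $\epsilon_1\in(0,1)$, depending only on the game, with the following property. If $e(x)\le\epsilon_1$, then some $x^*\in X^*$ vanishes wherever $x$ does and satisfies $V(x^*,Q)\le\bar\rho H^2(N+1)^2e(x)^{1+\eta}$.*

*Proof.* (a) The terms with $x^*_I=0$ vanish. Otherwise, let $\varphi\in[0,\pi/2]$ be the angle between $x^*_I$ and $Q_I$, and let $\ell=\max(\|x^*_I\|,\|x_I\|)$. The term of $I$ is

$$\|Q_I\|\,\|x^*_I\|(1-\cos\varphi)\le\bar\rho\,\ell\sin^2\varphi.$$

Since $x_I$ is a nonnegative multiple of $Q_I$, we have $\|x^*_I-x_I\|\ge\ell\sin\varphi$, and (a) follows.

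(b) If $X^*_S=\emptyset$, then $e(\cdot)$ plus the mass on $S$ has a positive minimum over the compact set $X$. There are finitely many sets $S$. Hence there is $\epsilon_0>0$ such that $e(x)+x(S)\le\epsilon_0$ implies $X^*_S\ne\emptyset$. Choose $\epsilon_1\in(0,1)$ with $(N+1)\sqrt{\epsilon_1}\le\epsilon_0$.

Write $\epsilon=e(x)$. If $\epsilon=0$, take $x^*=x$. Otherwise define

$$\tau_j=\epsilon^{\,1-(2^j-1)\eta},\qquad j=0,\dots,N+1.$$

Then $\epsilon=\tau_0<\dots<\tau_{N+1}\le\sqrt\epsilon$, and $\tau_j^2/\tau_{j+1}=\epsilon^{1+\eta}$.

The plan $x$ has $N$ entries, so one of the $N+1$ intervals $(\tau_j,\tau_{j+1}]$ contains none of them. For this $j$, let $S=\{s:x(s)\le\tau_j\}$, which contains every zero of $x$. Then $e(x)+x(S)\le(N+1)\tau_j\le\epsilon_0$. Equation 1 gives $x^*\in X^*_S$ with $\|x^*-x\|\le H(N+1)\tau_j$.

If $x^*_I\ne0$, some coordinate of $I$ lies outside $S$, so $\|x_I\|>\tau_{j+1}$. Part (a) now gives $V(x^*,Q)\le\bar\rho H^2(N+1)^2\tau_j^2/\tau_{j+1}$, as required. □

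**Lemma 5.** *Let $s,\dots,s+n-1$, with $n\ge1$, be a stretch whose locked set satisfies $X^*_L\ne\emptyset$. Then $\sum_{t=s}^{s+n-1}z_t\le Cz_s^\eta$ and $z_{s+n}\le C/\sqrt n$.*

*Proof.* For $t$ in the stretch, we claim that

$$\Phi_t-\Phi_{t+1}\ge\kappa z_t^2/4,\qquad\Phi_t\le Cz_t^{1+\eta}.\tag{8}$$

The first inequality follows from Lemma 2(c). For the second, $W_t$ is bounded by Lemma 3, so $\lambda W_t^2\le CW_t^{1+\eta}$. If $e_t\le\epsilon_1$, Lemma 4(b) bounds the minimum of $V$ over $X_L^*$, because $x^t$ vanishes on $L$. Otherwise $V\le M\le M(e_t/\epsilon_1)^{1+\eta}$.

Let $\omega=\eta/(1+\eta)$, and note that $\Phi_t\ge\kappa e_t^2/4>0$. By concavity and Equation 8,

$$\Phi_t^\omega-\Phi_{t+1}^\omega\ge\omega\,\Phi_t^{-1/(1+\eta)}\,\kappa z_t^2/4\ge cz_t.$$

Summing over the stretch gives $\sum_tz_t\le C\Phi_s^\omega\le Cz_s^\eta$.

Since $z_t$ is bounded, Equation 8 also gives $\Phi_{t+1}\le\Phi_t-c\Phi_t^2$. Thus $1/\Phi_t$ grows by at least $c$ per iteration. As $\Phi_s$ is bounded, $\Phi_{s+n-1}\le C/n$, and so $z_{s+n-1}^2\le C/n$. Finally, Lemma 2(b) gives $z_{s+n}\le Cz_{s+n-1}$. □

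**Remark 1.** Linear convergence also holds from zero initial regrets, with game-dependent constants, after the following change. Whenever a block $Q_I$ first becomes nonzero, rescale $Q$ so that its smallest nonzero block has norm one, and return to $k=1$. The rescaling is absorbed into the next $d^+_t$, and it happens at most $N$ times.

After the last rescaling, every block that is still zero has $r^t_I=0$ forever, since a nonzero regret vector at a uniform strategy has a positive entry. Replacing these blocks by all-ones vectors changes no strategy and no test. The proof above then applies with a larger $M$, as it uses the initial state only through $\|Q_I\|\ge1$ and the bound on $\Theta_1$.

## C PROOF OF THEOREM 2

*Proof.* The whole run is a stretch with $L=\emptyset$. Lemma 5 gives $\sum_te_t<\infty$, so $\sigma^t$ converges to an equilibrium by Lemma 2(a).

Under the extra hypothesis, every nonzero block of every $x^*\in X^*$ has norm at least $\nu/\sqrt m$. Equation 1 and Lemmas 3 and 4(a) then give $\Phi_t\le3N\sqrt m\,H^2z_t^2/\nu$. By Lemma 2(c),

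$$0\le\Phi_{t+1}\le\Phi_t-\frac\kappa4z_t^2\le\Big(1-\frac{\kappa\nu}{12N\sqrt m\,H^2}\Big)\Phi_t.$$

The claim follows from $\Phi_1\le3N$ and $e_t^2\le4\Phi_t/\kappa$. □

## D PROOF OF THEOREM 3

*Proof.* Let $\xi_t=p_t-\frac13$, $\chi_t=q_t-\frac13$, and $s^*=(\frac13,\frac23)$. Then $e_1(\sigma^t_1)\ge|\xi_t|/3$, and the players' instantaneous regrets are

$$r_1^t=\chi_t\,(1-p_t,\,-p_t),\qquad r_2^t=-\xi_t\,(1-q_t,\,-q_t).$$

In particular, $\langle s^*,r_1^t+r_2^t\rangle=0$. Write $d_{i,t}$ for player $i$'s factor $d_t^+$.

**The equilibrium is never reached exactly.** Suppose that $p_{t+1}=\frac13$. Then $R_1^{t+1}$ is a positive multiple of $s^*$. Since $r^t_1$ does not have two positive entries, $d_{1,t}[R^t_1]^+\ne0$. There are two cases.

- If $R_1^t$ has a negative entry, then $p_t\in\{0,1\}$, and the unplayed action must have positive instantaneous regret. This means $\xi_t\chi_t<0$.
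- Otherwise, $R_1^{t+1}=\ell(p_t,1-p_t)+r_1^t$ for some $\ell>0$. Proportionality to $s^*$ then reads $3\ell\xi_t=-(2-p_t)\chi_t$.

In both cases, $\xi_t\chi_t<0$ or $\xi_t=\chi_t=0$. Likewise, $q_{t+1}=\frac13$ forces $\xi_t\chi_t>0$ or $\xi_t=\chi_t=0$. By induction, $(\xi_t,\chi_t)\ne(0,0)$ for all $t$.

**Dynamics near the equilibrium.** Let $\rho_{i,t}=\|R^t_i\|$, and let $\varphi_{i,t}$ be the angle between $R_i^t$ and $R_i^{t+1}$. If $p_t,p_{t+1}\in(0,\frac12)$, both of player 1's vectors are positive. Then $R_1^{t+1}=d_{1,t}R^t_1+r^t_1$ is an orthogonal decomposition, so

$$\rho_{1,t+1}\cos\varphi_{1,t}=d_{1,t}\rho_{1,t}>0,\qquad\rho_{1,t+1}\sin\varphi_{1,t}\ge|\chi_t|/\sqrt2,\qquad\varphi_{1,t}\le2|\xi_{t+1}-\xi_t|.\tag{9}$$

The last bound holds because the polar angle of $(p,1-p)$ is $2$-Lipschitz in $p$. The same relations hold for player 2, with $\xi$ and $\chi$ exchanged.

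**Part (a).** Suppose that the profile converges to the equilibrium. Then the ratio

$$\frac{\langle s^*,R^t_1+R^t_2\rangle}{\rho_{1,t}+\rho_{2,t}}$$

tends to $\|s^*\|$. For large $t$, each iteration multiplies the positive numerator by the common factor, and the denominator by at least that factor. The ratio is therefore eventually nonincreasing. It is also strictly below $\|s^*\|$, because the profile is never the equilibrium. This is a contradiction.

**Part (b).** Suppose that $\sum_t\xi_t^2<\infty$, and consider only large $t$. By Equation 9, $\sum_t\varphi_{1,t}^2<\infty$, so $\prod_t\cos\varphi_{1,t}>0$. Since $d_{1,t}\le1$, the norms $\rho_{1,t}$ are bounded. Equation 9 then gives $\sum_t\chi_t^2<\infty$, and hence $\prod_t\cos\varphi_{2,t}>0$.

Let $E_{i,t}=\|s^*\|\rho_{i,t}-\langle s^*,R^t_i\rangle\ge0$ and $E_t=E_{1,t}+E_{2,t}>0$. Since $\rho_{i,t+1}\ge d_{i,t}\rho_{i,t}$ and $d_{i,t}\le1$,

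$$E_{t+1}\ge d_{1,t}E_{1,t}+d_{2,t}E_{2,t}\ge d_{1,t}d_{2,t}E_t.$$

Thus $F_t=E_t/(\rho_{1,t}\rho_{2,t})$ satisfies $F_{t+1}\ge F_t\cos\varphi_{1,t}\cos\varphi_{2,t}$, and it is bounded away from zero.

On the other hand, the Lipschitz bound on angles gives $E_{1,t}\le2\rho_{1,t}\xi_t^2$ and $E_{2,t}\le2\rho_{2,t}\chi_t^2$. Equation 9 gives $|\chi_t|\le\sqrt2\,\rho_{1,t}\tan\varphi_{1,t}$ and $|\xi_t|\le\sqrt2\,\rho_{2,t}\tan\varphi_{2,t}$. Therefore

$$F_t\le\frac{2\xi_t^2}{\rho_{2,t}}+\frac{2\chi_t^2}{\rho_{1,t}}\le2\sqrt2\,\big(|\xi_t|\tan\varphi_{2,t}+|\chi_t|\tan\varphi_{1,t}\big)\to0,$$

a contradiction. Hence $\sum_t\xi_t^2=\infty$.

Finally, let $\bar\xi_t=\bar p_t-\frac13$, and let $n_t=c_tn_{t-1}+1\in[1,t]$ be the total weight in the average, with $n_0=0$. Then $\xi_t=n_t\bar\xi_t-(n_t-1)\bar\xi_{t-1}$, so $|\xi_t|\le t|\bar\xi_t|+(t-1)|\bar\xi_{t-1}|$. It follows that $\sum_tt^2\bar\xi_t^2=\infty$. □

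## E RELATED WORK

**Discounting.** The idea of choosing discount factors from exploitability feedback is due to Xu et al. (2024). Greedy Weights (Zhang et al., 2022) also weights iterations at runtime, and Zhang et al. (2024) use prescribed schedules. These works retain the $O(1/\sqrt T)$ rate.

**Faster rates.** Predictive variants of regret matching attain $O(1/T)$ rates (Farina et al., 2023; Zhang et al., 2025; Nguyen et al., 2026). In matrix games, such variants converge linearly with restarts (Cai et al., 2025) or under strict complementarity and a step-size condition (Li & Huang, 2026). Outside the regret-matching family, linear convergence is known for iterated smoothing (Gilpin et al., 2012) and optimistic projected gradient methods (Wei et al., 2021). It is also known for optimistic multiplicative weights, in dilated form under uniqueness (Lee et al., 2021) and in kernelized form without it (arXiv:2612.48891). Theorem 1 obtains it from the plain update of Equation 2.

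**Ideas that we build on.** Running CFR against an exact best responder is due to Johanson et al. (2012), and Lockhart et al. (2019) develop this view as exploitability descent. Steps proportional to the optimality gap are due to Polyak (1969). Equation 6 rests on the one-step improvement property of regret matching+ (Burch et al., 2019; Anagnostides et al., 2025). The latter paper combines that property with constant discounting to obtain $O(1/\sqrt T)$ rates in potential games, whereas Lemma 1 derives a contraction on the game tree.

The potential $V$ reflects the connection between CFR and mirror descent (Farina et al., 2021; Liu et al., 2022). The summation in Lemma 5 is the standard Łojasiewicz finite-length argument (Attouch & Bolte, 2009). Song et al. (2023) interleave globally safe and locally fast phases in Markov games. Theorem 3 follows the energy method of Bailey & Piliouras (2018), adapted to factors that differ between the players.
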